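\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{The cost of globalization in spectral residual methods:\\
lower bounds for all stepsize rules and their sharpness\\ on weakly nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral residual methods move along the residual vector and use a nonmonotone linesearch to limit the growth of its norm. We determine how much this limitation costs, whatever the steplengths. Consider systems whose Jacobian stays within relative distance $\delta\le 1/2$ of a symmetric positive definite matrix with condition number at most $\kappa$. Suppose that the residual norm may not exceed $H$ times its initial value, and that the increases of its square may not add up to more than $V$ times the initial square. We construct a smooth gradient system, of dimension growing with $\kappa$, on which every such sequence of real steplengths needs
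\[
\Omega\Big(\sqrt\kappa+\sqrt{\delta/H}\;\kappa^{3/4}+\delta\kappa/\sqrt{1+V}\Big)
\]
iterations to halve the residual. For any fixed $\eps\in(0,1]$ and large $\kappa$, an explicit sequence of steplengths attains this bound within a factor $O(\kappa^\eps)$, provided that $\delta\le\kappa^{-\eps}$, $H\ge2$ and $V\ge1$.
\end{abstract}

\section{Introduction}
This paper concerns the number of iterations needed to solve
\begin{equation}\label{ns}
F(x)=0,\qquad F:\R^n\to\R^n,
\end{equation}
by an iteration of the form
\begin{equation}\label{iter}
x_{k+1}=x_k-\beta_kF(x_k),\qquad \beta_k\in\R .
\end{equation}
Spectral residual methods \cite{Sane,Dfsane,Pand,MMPS,PPS} have this form. They obtain a trial steplength from the formulas of Barzilai and Borwein \cite{BB}, and then let a linesearch fix its sign and shorten it. Since good steplengths often increase $\|F\|$, the linesearch is nonmonotone. It either enforces the approximate norm descent condition of Li and Fukushima \cite{LiFuk}, or compares the new residual with a maximum or an average of earlier ones \cite{GLL,Sane,Dfsane,CL}.

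Meli, Morini, Porcelli and Sgattoni \cite{MMPS} studied the choice of the trial steplength. From the behaviour of the eigencomponents of the residual, they argued that short and long steps should be mixed when the average Jacobian changes little from one iteration to the next. They also analyzed which steps pass the approximate norm descent test, and found in experiments that adaptive rules clearly outperform static ones in their method {\sc Srand}. This raises the question of how much a still better rule could gain, once its steps have to pass a linesearch.

Without a linesearch much is known. Let $\kappa$ be the condition number. For symmetric positive definite linear systems the optimal number of iterations has order $\sqrt\kappa$ \cite{Young,NY}. For gradients of smooth strongly convex functions, the silver stepsizes of Altschuler and Parrilo \cite{AP} need about $\kappa^{0.786}$ iterations. Following Ma and Chen \cite{MC}, it was recently shown that this exponent is optimal among \emph{predetermined} steplengths \cite{LY,JH}. Those lower bounds fit a hard function to a given list of steplengths. They do not cover spectral rules or backtracking, and adaptivity can indeed help \cite{Ada}. Kornowski and Shamir \cite{KS} showed, again for predetermined steplengths, that long steps can cause large intermediate errors. To our knowledge, no bound larger than $\sqrt\kappa$ has been published that holds on such problems for all steplength rules under the linesearches above.

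We measure the nonlinearity by the relative distance $\delta\le1/2$ of the Jacobian from a fixed symmetric positive definite matrix. We describe a linesearch by the relative height $H$ that it allows $\|F\|$ to reach, and by the relative total increase $V$ that it allows in $\|F\|^2$. The first contribution (Theorem~\ref{thm:lower}) is that halving the residual can require a constant times
\begin{equation}\label{Psi}
\Psi(\kappa,\delta,H,V)=\sqrt\kappa+\sqrt{\frac{\delta}{H}}\;\kappa^{3/4}+\frac{\delta\,\kappa}{\sqrt{1+V}}
\end{equation}
iterations. A single system, of dimension $O(\Psi)$, defeats all steplengths at once, including negative ones and ones chosen with full knowledge of $F$. Thus, for fixed $\delta>0$ and fixed summable tolerances, no rule brings a max-type or average-type method below $\kappa^{3/4}$, whatever its memory, and no rule brings {\sc Srand} below $\kappa$.

The second contribution (Theorem~\ref{thm:upper}) is that all three terms of \eqref{Psi} are correct for weakly nonlinear systems. If $\delta\le\kappa^{-\eps}$, $H\ge2$, $V\ge1$ and $\kappa$ is large, then a predetermined sequence of steplengths respects $H$ and $V$ and halves the residual within $\kappa^\eps\Psi$ iterations. Symmetry of the Jacobian is not needed for this. For fixed $\delta$ we prove only the lower bound.

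Several ingredients have precedents. Coordinates that stay inactive until they are reached are standard in lower bounds \cite{NY}, and long steps activate new orthogonal directions in \cite{MC}. Lemma~\ref{lem:poly} is in the spirit of Markov inequalities for polynomials with restricted zeros \cite{BE}, and its weights are of the kind used by Greenbaum \cite{Gr}. Stable orderings of Chebyshev steplengths go back to Lebedev and Finogenov \cite{LF}, see also \cite{AGZ}. A recursive interleaving of long and short steps is used in \cite{BSLS}.

Section~2 fixes the classes of systems and of linesearches. Section~3 constructs and analyzes the hard system, and Section~4 derives the lower bound from it. Section~5 presents the method that attains the bound, and Section~6 draws conclusions.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $J$ for the Jacobian of $F$, and $F_k$ for $F(x_k)$. For a scalar $a$ we let $a^+=\max\{a,0\}$. For a function $p(\lambda)$ we let $\|p\|_\infty=\max_{0\le\lambda\le1}|p(\lambda)|$. The Chebyshev polynomial of degree $\nu$ is $T_\nu$, and logarithms are natural.

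\section{Preliminaries}
Let $\kappa\ge1$ and $0\le\delta\le1/2$. We denote by $\cF(\kappa,\delta)$ the set of maps, in any dimension, that satisfy the following condition.

\begin{assumption}\label{A1}
The map $F$ is continuously differentiable, and there is a symmetric matrix $D$ with eigenvalues in $[1,\kappa]$ such that
\[
\|D^{-1/2}J(x)D^{-1/2}-I\|\le\delta\qquad\text{for all }x .
\]
\end{assumption}

Such a map is strongly monotone and Lipschitz continuous, so \eqref{ns} has exactly one solution. If $J$ is symmetric, then $F$ is the gradient of a strongly convex function with condition number at most $3\kappa$. Averaging $J$ over the segment from $x_k$ to $x_{k+1}$ gives
\begin{equation}\label{rec}
F_{k+1}=(I-\beta_kD)F_k-\beta_kD^{1/2}E_kD^{1/2}F_k,\qquad\|E_k\|\le\delta .
\end{equation}

\begin{definition}
Let $1\le H\le\infty$ and $0\le V\le\infty$. A sequence $x_0,\dots,x_N$ of the form \eqref{iter}, with $F_0\neq0$, is \emph{$(H,V)$-admissible} if
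\begin{equation}\label{adm}
\max_{k\le N}\|F_k\|\le H\|F_0\|\qquad\text{and}\qquad
\sum_{k<N}\big(\|F_{k+1}\|^2-\|F_k\|^2\big)^+\le V\|F_0\|^2 .
\end{equation}
Consider the least $N$ for which some admissible sequence from $x_0$ has $\|F_N\|\le\|F_0\|/2$. Its supremum over $F\in\cF(\kappa,\delta)$ and $x_0$ is denoted by $\cN(\kappa,\delta,H,V)$.
\end{definition}

Only accepted steps are counted, and nothing is assumed about how they are found. An infinite value of $H$ or $V$ removes the corresponding condition in \eqref{adm} and the corresponding term in \eqref{Psi}.

We now relate \eqref{adm} to the linesearches in use. Let $\eta_k\ge0$ and $\sum_k\eta_k\le\eta<\infty$. The methods in \cite{Pand,MMPS,PPS} enforce the approximate norm descent condition
\begin{equation}\label{and}
\|F_{k+1}\|\le(1+\eta_k)\|F_k\| .
\end{equation}
The methods in \cite{Sane,Dfsane,CL}, with merit function $\|F\|^2$, enforce
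\begin{equation}\label{ref}
\|F_{k+1}\|^2\le C_k+\eta_k,\qquad\text{where } C_0=\|F_0\|^2\ \text{ and }\ C_{k+1}\le C_k+\eta_k .
\end{equation}
Here $C_k$ is an averaged reference value, or the maximum of $\|F_j\|^2$ over a window of any length.

\begin{lemma}\label{lem:ls}
For a sequence of the form \eqref{iter} the following hold.
\begin{description}
\item[\rm(i)] Condition \eqref{and} implies admissibility with $H=e^\eta$ and $V=e^{2\eta}-1$.
\item[\rm(ii)] Condition \eqref{ref} implies admissibility with $H^2=1+\eta/\|F_0\|^2$ and $V=\infty$.
\item[\rm(iii)] If \eqref{and} holds and $\|F_k\|\le H\|F_0\|$ for all $k$, then the sequence is $(H,2H^2\eta)$-admissible. Conversely, an $(H,V)$-admissible sequence with $\|F_k\|\ge\|F_0\|/2$ for $k<N$ satisfies \eqref{and} for some tolerances with sum at most $2V$.
\end{description}
\end{lemma}
\begin{proof}
For (i), let $\pi_k=\prod_{i<k}(1+\eta_i)^2\le e^{2\eta}$. Then $\|F_k\|^2\le\pi_k\|F_0\|^2$, and step $k$ increases $\|F\|^2$ by at most $(\pi_{k+1}-\pi_k)\|F_0\|^2$. Item (ii) follows by induction. Both parts of (iii) follow from $\|F_{k+1}\|^2-\|F_k\|^2=(\|F_{k+1}\|+\|F_k\|)(\|F_{k+1}\|-\|F_k\|)$.
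\end{proof}

By (iii), within a fixed level set the parameter $V$ plays the role of the total tolerance in \eqref{and}.

\section{Analysis of a hard system}\label{sec:hard}
The system has three groups of unknowns. A slow unknown $t$ has to travel from $1$ to below $3/4$. On its way it meets $m$ intervals, which we call gates. Jumping over a new gate produces a large residual in a stiff unknown $y_j$, so the linesearch limits what a single step can gain. A linear block $z$ ensures that even steps of this limited length cannot be taken often.

Let $\kappa\ge8$, let $m,\nu\ge1$ be integers, and set
\[
\theta=\delta/10,\qquad w=\frac1{4m},\qquad I_j=[1-jw,\,1-(j-1)w],\quad j=1,\dots,m .
\]
The gates $I_j$ cover $[3/4,1]$. Fix a function $\psi\in C^\infty(\R)$ with
\[
\psi=0\text{ on }(-\infty,0],\qquad\psi=1\text{ on }[1,\infty),\qquad0\le\psi'\le2,\qquad|\psi''|\le7 .
\]
A slightly compressed and mollified copy of $3s^2-2s^3$ will do. Let $\psi_j(t)=\psi\big((1-t)/w-j+1\big)$. This function vanishes to the right of $I_j$ and equals $1$ to the left of it.

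Let $\lambda_0,\dots,\lambda_\nu$ be the extremal points of $T_\nu$, mapped affinely to $[1,\kappa/2]$, and let $l_0,\dots,l_\nu$ be their Lagrange polynomials. Set
\[
L_\nu=\sum_{i=0}^\nu|l_i(-m)|,\qquad\omega_i=|l_i(-m)|/L_\nu .
\]
For $x=(t,y,z)\in\R\times\R^m\times\R^{\nu+1}$ define
\begin{equation}\label{f}
f(x)=\frac12t^2+\frac\kappa2\|y\|^2+\frac12\sum_{i=0}^\nu\lambda_iz_i^2
+\theta w^2\sum_{j=1}^m\psi_j(t)\sin\frac{\sqrt\kappa\,y_j}{w}.
\end{equation}
We take $F=\nabla f=(r,u,\zeta)$, that is,
\[
r=t+\theta w^2\sum_j\psi_j'(t)\sin\frac{\sqrt\kappa\,y_j}{w},\qquad
u_j=\kappa y_j+\theta w\sqrt\kappa\,\psi_j(t)\cos\frac{\sqrt\kappa\,y_j}{w},\qquad
\zeta_i=\lambda_iz_i .
\]
The starting point $x_0$ has $t=1$, $y=0$ and $\zeta_i=\sqrt{\omega_i}$, so that $\|F_0\|^2=2$. The blocks of $x_k$ and $F_k$ are written $t_k,y_k,z_k$ and $r_k,u_k,\zeta_k$, and a second subscript denotes a component.

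\begin{lemma}\label{lem:class}
The map $F$ belongs to $\cF(\kappa,\delta)$. Moreover $r=t$ for $t\notin(3/4,1)$, and everywhere
\begin{equation}\label{rt}
|r-t|\le2\theta w\le1/40,\qquad|r^2-t^2|\le5\theta w .
\end{equation}
\end{lemma}
\begin{proof}
Let $D=\mathrm{diag}(1,\kappa I,\lambda_0,\dots,\lambda_\nu)$. At any $t$, the derivatives of at most one $\psi_j$ are nonzero. Hence $D^{-1/2}JD^{-1/2}-I$ is diagonal, with entries bounded by $\theta$, except for at most one block in the unknowns $(t,y_j)$. That block is
\[
\theta\begin{pmatrix}\psi''\sin&-\psi'\cos\\-\psi'\cos&-\psi\sin\end{pmatrix},
\]
and its norm is at most $9\theta\le\delta$. The other claims follow from $|\psi_j'|\le2/w$, $\theta\le1/20$ and $w\le1/4$.
\end{proof}

The first estimate comes from the linear block.

\begin{lemma}\label{lem:poly}
If a sequence \eqref{iter} has $\|\zeta_N\|\le1$ for some $N\le\nu$, then
\[
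\sum_{k<N}\log(1+m\beta_k^+)\le6\nu\sqrt{m/\kappa}.
\]
\end{lemma}
\begin{proof}
Let $p(\lambda)=\prod_{k<N}(1-\beta_k^+\lambda)$. We have $\zeta_{N,i}=\sqrt{\omega_i}\prod_{k<N}(1-\beta_k\lambda_i)$, and the factors with $\beta_k<0$ exceed $1$. Hence $\sum_i\omega_ip(\lambda_i)^2\le\|\zeta_N\|^2\le1$. Since $\deg p\le\nu$ and $\sum_i\omega_i=1$, interpolation and the Cauchy--Schwarz inequality give
\[
p(-m)\le L_\nu\sum_i\omega_i|p(\lambda_i)|\le L_\nu .
\]
The numbers $l_i(-m)$ alternate in sign, and so do the values $\pm1$ of the mapped Chebyshev polynomial at the nodes. Therefore $L_\nu=T_\nu(1+2a)$, where $a=(m+1)/(\kappa/2-1)\le8m/\kappa$. Finally, $T_\nu(1+2a)=\cosh(2\nu\,\mathrm{arsinh}\sqrt a)\le e^{2\nu\sqrt a}$.
\end{proof}

We turn to the gates. Let
\[
\varphi_k=\min_{i\le k}t_i,\qquad a_k=\varphi_k-\varphi_{k+1}.
\]
We say that gate $j$ is \emph{skipped} at step $k$ if $I_j\subseteq[\varphi_{k+1},\varphi_k]$, and we let $s_k$ be the number of such gates. A step is \emph{short} if $0\le\beta_k\le4/\kappa$.

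\begin{lemma}\label{lem:gates}
Every sequence \eqref{iter} has the following properties.
\begin{description}
\item[\rm(a)] If $t_k\ge3/4$ and $\beta_k\le1$, then $a_k\le2\beta_k^+$.
\item[\rm(b)] If gate $j$ is skipped at step $k$, then $u_{k,j}=0$ and $u_{k+1,j}=\theta w\sqrt\kappa$.
\item[\rm(c)] If step $k$ is not short, then
\[
\|u_{k+1}\|^2\ge\|u_k\|^2+s_k\theta^2w^2\kappa-64\theta^2r_k^2/\kappa .
\]
\end{description}
\end{lemma}
\begin{proof}
(a) By \eqref{rt} we have $r_k>0$, so $a_k=0$ when $\beta_k\le0$. Let $0<\beta_k\le1$. If $t_k\le1$, then $a_k\le\beta_kr_k\le2\beta_k$. If $t_k>1$, then $t_{k+1}=(1-\beta_k)t_k\ge1-\beta_k$ while $\varphi_k\le1$, so $a_k\le\beta_k$.

(b) We have $\psi_j(t_i)=0$ for all $i\le k$. By induction, $u_{i,j}=0$ for $i\le k$ and $y_{i,j}=0$ for $i\le k+1$. Also $t_{k+1}=\varphi_{k+1}$, so $\psi_j(t_{k+1})=1$.

(c) Let $g=\kappa|\beta_k|$. Changing first $y_j$ and then $t$, we obtain
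\[
u_{k+1,j}=(1-\beta_k\kappa c_j)u_{k,j}+\rho_j,\qquad|c_j-1|\le\theta,\qquad
|\rho_j|\le\theta w\sqrt\kappa\,|\psi_j(t_{k+1})-\psi_j(t_k)| .
\]
The gates have disjoint interiors and $|\psi_j'|\le2/w$, so
\[
\sum_j|\rho_j|\le2\theta\sqrt\kappa\,|t_{k+1}-t_k|=2\theta g|r_k|/\sqrt\kappa .
\]
Since $\beta_k<0$ or $g>4$, we have $|1-\beta_k\kappa c_j|\ge1+g/4$. Let $\hat u$ collect the components of $u_{k+1}$ whose gates are not skipped at step $k$. By (b), $u_k$ vanishes in the remaining components, and therefore
\[
\|\hat u\|\ge\|u_k\|+\frac g4\Big(\|u_k\|-\frac{8\theta|r_k|}{\sqrt\kappa}\Big).
\]
Thus either $\|\hat u\|\ge\|u_k\|$ or $\|u_k\|^2\le64\theta^2r_k^2/\kappa$. In both cases $\|\hat u\|^2\ge\|u_k\|^2-64\theta^2r_k^2/\kappa$. Adding the skipped components, given by (b), proves the claim.
\end{proof}

\section{On the impact of the linesearch on the number of iterations}
The next theorem combines the two mechanisms. Admissibility forces the iterates to stop inside many gates, and Lemma~\ref{lem:poly} then charges about $\sqrt{\kappa/m}$ iterations for each gate.

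\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$, $0\le\delta\le1/2$, $1\le H\le\infty$ and $0\le V\le\infty$. There are a $C^\infty$ gradient map $F\in\cF(\kappa,\delta)$, of dimension $O(\Psi)$, and a point $x_0$ with $\|F_0\|=\sqrt2$, with the following property. Every $(H,V)$-admissible sequence from $x_0$ with $\|F_N\|\le\|F_0\|/2$ has
\[
N\ge\Psi(\kappa,\delta,H,V)/43000 .
\]
\end{theorem}
\begin{proof}
Let
\[
m=\max\Big\{1,\ \Big\lfloor\frac{\delta\sqrt\kappa}{60H}\Big\rfloor,\ \Big\lfloor\frac{\delta^2\kappa}{12800(1+V)}\Big\rfloor\Big\},
\qquad\nu=\Big\lfloor\frac{\sqrt{m\kappa}}{250}\Big\rfloor .
\]
Since $\max\{1,\lfloor a\rfloor\}\ge a/2$, the three terms of $\Psi$ are at most $1$, $11$ and $160$ times $\sqrt{m\kappa}$. Hence $\Psi\le172\sqrt{m\kappa}$, and it suffices to prove $N>\nu$. If $\nu=0$, a scalar linear system does this. Otherwise $\kappa\ge250$, because $m\le\kappa$, and we take the system of Section~\ref{sec:hard}. Its dimension is $m+\nu+2=O(\sqrt{m\kappa})=O(\Psi)$.

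Suppose that an admissible sequence has $\|F_N\|^2\le1/2$ with $N\le\nu$. By \eqref{rt}, $t_N\ge3/4$ would give $r_N\ge0.725>1/\sqrt2$. So there is a first index $M\le N$ with $t_M<3/4$. Let $s=\sum_{k<M}s_k$. We claim that
\begin{equation}\label{half}
s\le m/2\qquad\text{if }m\ge2 .
\end{equation}

\emph{Case 1: $m\le\delta\sqrt\kappa/(60H)$.} By Lemma~\ref{lem:gates}(b), skipping a gate at step $k$ would give
\[
\|F_{k+1}\|\ge\theta w\sqrt\kappa\ge\tfrac32H>H\|F_0\| .
\]
Hence $s=0$.

\emph{Case 2: $m\le\delta^2\kappa/(12800(1+V))$.} Let
\[
X=m\theta^2w^2\kappa=\frac{\theta^2\kappa}{16m}\ge8(1+V),\qquad S_k=t_k^2+\|\zeta_k\|^2 .
\]
Consider a short step with $k<M$. It skips no gate, since Lemma~\ref{lem:gates}(a) gives $a_k\le8/\kappa<w$. It does not increase $S_k$, since $0\le\beta_k\lambda_i\le2$ and $0\le t_{k+1}\le t_k$. Let $\mathcal L$ be the set of the other indices $k<M$. Then
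\[
\sum_{k\in\mathcal L}s_k=s,\qquad\sum_{k\in\mathcal L}(S_{k+1}-S_k)\ge S_M-S_0\ge-2 .
\]
We have $\|F_k\|^2=S_k+\|u_k\|^2+(r_k^2-t_k^2)$. Moreover, \eqref{adm} gives $r_k^2\le\|F_k\|^2\le2(1+V)$. Summing over $\mathcal L$, and using \eqref{adm}, \eqref{rt} and Lemma~\ref{lem:gates}(c), we get
\[
2V\ge\sum_{k\in\mathcal L}\big(\|F_{k+1}\|^2-\|F_k\|^2\big)\ge-2+\frac{s}{m}X-\frac{128\theta^2(1+V)\nu}{\kappa}-10\theta w\nu .
\]
Now $128\theta^2\nu/\kappa\le1$ and $10\theta w\nu\le\sqrt X/25$. Therefore
\[
\frac smX\le3(1+V)+\frac{\sqrt X}{25}\le\Big(\frac38+\frac1{25}\Big)X ,
\]
and \eqref{half} follows.

The intervals $[\varphi_{k+1},\varphi_k]$, $k<M$, cover all the gates. Each of them overlaps in positive length at most two gates that it does not contain, and each such overlap is at most $\min\{a_k,w\}$. By \eqref{half}, the gates that are never skipped have total length at least $mw/2$. Hence
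\begin{equation}\label{count}
\sum_{k<M}\min\{a_k/w,1\}\ge m/4 .
\end{equation}
This also holds for $m=1$, because then $\sum_{k<M}a_k\ge w$.

By Lemma~\ref{lem:gates}(a) when $\beta_k\le1$, and trivially when $\beta_k>1$,
\[
\min\{a_k/w,1\}\le\min\{8m\beta_k^+,1\}\le9\log(1+m\beta_k^+),\qquad k<M .
\]
Since $\|\zeta_N\|\le\|F_N\|\le1$, Lemma~\ref{lem:poly} and \eqref{count} give
\[
\frac m4\le54\,\nu\sqrt{m/\kappa}\le\frac{54}{250}\,m ,
\]
which is a contradiction.
\end{proof}

Lemma~\ref{lem:ls} turns the theorem into bounds for existing methods. The tolerances may depend on $\|F_0\|$, as they do in \cite{Dfsane,MMPS}, since $\|F_0\|=\sqrt2$ for every $\kappa$.

\begin{corollary}\label{cor:methods}
There is an absolute constant $c>0$ such that, for all $\kappa\ge1$, $0<\delta\le1/2$ and $\eta\ge0$, the following hold.
\begin{description}
\item[\rm(i)] On some gradient system in $\cF(\kappa,\delta)$, every iteration \eqref{iter} satisfying \eqref{ref} needs at least $c\sqrt\delta\,(1+\eta)^{-1/4}\kappa^{3/4}$ steps to halve the residual.
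\item[\rm(ii)] On some gradient system in $\cF(\kappa,\delta)$, every iteration \eqref{iter} satisfying \eqref{and} needs at least $c\,\delta e^{-\eta}\kappa$ steps to halve the residual.
\end{description}
\end{corollary}

\begin{remark}
Item (ii) covers {\sc Srand} with the rules BB1, BB2, ALT, ABB, ABBm and DABBm of \cite{MMPS}, and with any other rule. For fixed $\delta$ and $\eta$, the worst-case order in $\kappa$ is no better than that of the constant steplength $2/(9\kappa)$. By \eqref{rec}, that steplength reduces $\|F\|^2$ by the factor $1-1/(9\kappa)$ or better at every step.

The constants have not been optimized. In particular, for the large total tolerance used in the experiments of \cite{MMPS}, item (ii) is a purely asymptotic statement.
\end{remark}

\section{A residual method that attains the bound}
We now show that Theorem~\ref{thm:lower} is essentially the best possible for weakly nonlinear systems. In this section we divide $F$ and $D$ by $\kappa$. Then \eqref{rec} holds with the eigenvalues of $D$ in $[1/\kappa,1]$, and a steplength $\beta$ below corresponds to $\beta/\kappa$ in the original scaling.

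The difficulty is that the last term of \eqref{rec} feeds all eigencomponents at every step, and later long steps amplify what has been fed in. We therefore surround each long step with blocks of shorter steps that damp the components it amplifies.

\subsection{Blocks of steplengths}
Fix $0<\eps\le1$. Choose an integer $q$ so large that, with $d=\lceil4\sqrt q\log q\rceil$ and $b=d+1$,
\begin{equation}\label{q}
8\le q^{\eps/4},\qquad b\le q^{1/2+\eps/4}.
\end{equation}
Let
\[
\gamma_i^{-1}=\frac1q+\Big(1-\frac1q\Big)\sin^2\frac{(2i-1)\pi}{4d},\quad i=1,\dots,d,\qquad
c(\lambda)=\prod_{i=1}^d(1-\gamma_i\lambda).
\]
Thus $c$ is the Chebyshev polynomial of $[1/q,1]$, normalized by $c(0)=1$. We have $1\le\gamma_i\le q$ and $\gamma_1,\gamma_2\ge q/2$, and
\begin{equation}\label{cheb}
|c(\lambda)|\le2e^{-2d/\sqrt q}\le q^{-6}\qquad\text{for }1/q\le\lambda\le1 .
\end{equation}
Define lists of steplengths by
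\[
M_0=(1),\qquad M_{h+1}=(M_h,\ q^h\gamma_1,\ M_h,\ q^h\gamma_2,\ \dots,\ q^h\gamma_d,\ M_h).
\]
We call $q^h\gamma_i$ a \emph{long step of level $h$}. The block $M_j$ consists of $b^j$ unit steps, with one long step between any two consecutive ones. The product of $1-\beta\lambda$ over the steps of $M_j$ is denoted by $p_j(\lambda)$, so that
\[
p_0(\lambda)=1-\lambda,\qquad p_{j+1}(\lambda)=c(q^j\lambda)\,p_j(\lambda)^{d+1}.
\]

\begin{lemma}\label{lem:pj}
For every $j\ge0$,
\[
|p_j(\lambda)|\le(1+q^j\lambda)^{-1}\ \text{ on }[0,1],\qquad
|p_j(\lambda)|\le(q^{j+1}\lambda)^{-3}\ \text{ on }[q^{-j},1].
\]
\end{lemma}
\begin{proof}
Both bounds hold for $j=0$. Assume them for $j$, and let $X=q^{j+1}\lambda$.

If $X\le1$, then $|p_{j+1}(\lambda)|\le c(X/q)\le e^{-X}\le(1+X)^{-1}$, because $\sum_i\gamma_i\ge q$. If $1\le X\le q$, then $|p_{j+1}(\lambda)|\le q^{-6}\le(qX)^{-3}$ by \eqref{cheb}. If $X\ge q$, then $|p_{j+1}(\lambda)|\le X^dX^{-3(d+1)}\le X^{-6}\le(qX)^{-3}$. For $X\ge1$, the second bound implies the first.
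\end{proof}

The next lemma describes one block applied to a nonlinear system.

\begin{lemma}\label{lem:block}
There is a constant $C_q\ge5$, depending only on $q$, with the following property. Let $\Gamma\ge C_q8^j$ and $\delta\Gamma\le1$, and let the steps of $M_j$ lead from $x$ to $\bar x$. Set $B=q^j$, $v=D^{1/2}F(x)$ and $\alpha=\|v\|$. Then
\begin{equation}\label{blk1}
F(\bar x)=p_j(D)F(x)-D^{1/2}\xi,\qquad\|\xi\|\le\delta\Gamma B\alpha,\qquad\|D\xi\|\le\delta\Gamma\alpha .
\end{equation}
The sum $U$ of the increases of $\|F\|^2$ over these steps vanishes if $j=0$, and in general
\begin{equation}\label{blk2}
U\le\Gamma B^2\big(\|\Pi v\|+\delta\alpha\big)^2,
\end{equation}
where $\Pi$ is the spectral projector of $D$ for the eigenvalues larger than $1/(2B)$.
\end{lemma}
\begin{proof}
Number the unit steps $i=0,\dots,L$, where $L=b^j-1$. Write $i$ in base $b$, with $j$ digits $i_0,\dots,i_{j-1}\in\{0,\dots,d\}$, where $i_0$ is the least significant. Let \emph{point $i$} be the iterate just before unit step $i$, let $F^{(i)}$ be its residual, and let $v_i=D^{1/2}F^{(i)}$. For $i\ge1$, let $\beta^{(i)}$ be the long step that ends at point $i$. Its level is the number of trailing zeros of $i$. Let $P_{i,k}(\lambda)$ be the product of $1-\beta\lambda$ over the steps between points $i$ and $k$.

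\emph{Step 1: partial products.} A \emph{pair of level $h$} is a polynomial $(1-q^h\gamma_l\lambda)p_h(\lambda)$. By Lemma~\ref{lem:pj}, its modulus is at most $1$ on $[0,q^{-h-1}]$, at most $q$ on $[q^{-h-1},q^{-h}]$, and at most $(q^h\lambda)^{-2}$ on $[q^{-h},1]$. Each $\lambda$ is interior to at most one of the middle intervals. Let $Q=q^d$. Then a product of pairs, with at most $d$ pairs of each level, has modulus at most $Q$ on $[0,1]$. If it contains a pair of level $f$, its modulus is at most
\begin{equation}\label{pairs}
Q\min\{1,(q^f\lambda)^{-2}\}.
\end{equation}
For $f=0$, the bound \eqref{pairs} equals $Q$ and holds even if there is no such pair.

The steps from point $0$ to point $k$ form $k_h$ pairs of each level $h$. The steps from point $i$ to the end of the block form one unit step and $d-i_h$ pairs of each level $h$. In particular,
\begin{equation}\label{presuf}
\|P_{0,k}\|_\infty\le Q,\qquad\|(1-\lambda)P_{i,L}\|_\infty\le Q .
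\end{equation}

\emph{Step 2: a weighted sum.} Give the digit $0$ weight $q$ and every other digit weight $1$. Let $W_i$ be the product of the weights of the $j$ digits of $i$. Since $d\le q$,
\begin{equation}\label{W}
W_i\ge1,\qquad W_L=1,\qquad\sum_iW_i\le(2q)^j,\qquad\sum_iW_i^2\le(2q^2)^j .
\end{equation}
If $i\ge1$ has $h$ trailing zeros, then $\beta^{(i)}\le q^{h+1}$ and $W_{i-1}\le q^{1-h}W_i$. Hence
\begin{equation}\label{bW}
\beta^{(i)}W_{i-1}\le q^2W_i .
\end{equation}
We claim that
\begin{equation}\label{schur}
\sum_{i\le k}\|\lambda P_{i,k}\|_\infty W_i\le9Q^3q^42^j\,W_k .
\end{equation}
The term $i=k$ equals $W_k$. For $i<k$, let $h$ be the highest position at which the digits of $i$ and $k$ differ. Let $f$ be the highest position below $h$ with $i_f\ne d$, and let $f'$ be the highest position below $h$ with $k_{f'}\ne0$. Each of $f,f'$ is set to $0$ if there is no such position.

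The steps from point $i$ to point $k$ consist of three parts: the end of a copy of $M_h$; one long step of level $h$ and $k_h-i_h-1$ pairs of level $h$; and the beginning of a copy of $M_h$. With $f^*=\max\{f,f'\}\le h$, Step~1 gives
\[
|\lambda P_{i,k}(\lambda)|\le Q^3\lambda(1+q^{h+1}\lambda)\min\{1,(q^{f^*}\lambda)^{-2}\}
\le2Q^3q^{h+1-2f^*}\le2Q^3q^{h+1-f-f'} .
\]
Fix $k$, $h$ and $f$, which also fixes $f'$. Let $\overline W$ be the product of the weights of the common digits above position $h$. The digits of $i$ strictly between positions $f$ and $h$ equal $d$, so the weights $W_i$ of the indices concerned add up to at most $\overline W(2q)^{f+2}$. The digits of $k$ strictly between positions $f'$ and $h$ vanish, so $W_k\ge\overline Wq^{h-f'-1}$. These indices therefore contribute at most $8Q^3q^42^fW_k$. The sum of $2^f$ over the possible $f$ is at most $2^h$, and summing over $h<j$ proves \eqref{schur}.

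\emph{Step 3: the nonlinear terms.} Let $v'_{i-1}$ be the value of $D^{1/2}F$ just after unit step $i-1$. By \eqref{rec},
\begin{equation}\label{vprime}
v'_{i-1}=(I-D)v_{i-1}-DEv_{i-1},\qquad\|E\|\le\delta,
\end{equation}
so $\|v'_{i-1}\|\le2\|v_{i-1}\|$. Applying \eqref{rec} once more gives
\[
F^{(i)}=P_{i-1,i}(D)F^{(i-1)}-D^{1/2}e_i,\qquad
e_i=(I-\beta^{(i)}D)Ev_{i-1}+\beta^{(i)}E'v'_{i-1},
\]
with $\|E'\|\le\delta$. Thus $\|e_i\|\le3\delta\beta^{(i)}\|v_{i-1}\|$. With $\xi_k=\sum_{i=1}^kP_{i,k}(D)e_i$, we obtain
\[
F^{(k)}=P_{0,k}(D)F^{(0)}-D^{1/2}\xi_k,\qquad v_k=P_{0,k}(D)v-D\xi_k .
\]
We prove by induction on $k$ that
\begin{equation}\label{ind}
\|D\xi_k\|\le54Q^4q^62^j\delta\alpha W_k,\qquad\|v_k\|\le2Q\alpha W_k .
\end{equation}
This is clear for $k=0$. If it holds below $k$, then \eqref{bW} gives $\|e_i\|\le6Qq^2\delta\alpha W_i$ for $i\le k$, and the first bound follows from \eqref{schur}. If $C_q\ge54Q^3q^6$, the first bound is at most $Q\alpha W_k$, and the second follows from \eqref{presuf}.

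After the last unit step, the identity in \eqref{blk1} holds with $\xi=(I-D)\xi_L+Ev_L$, where $\|E\|\le\delta$. By \eqref{presuf}, \eqref{W} and \eqref{ind},
\[
\|\xi\|\le6Q^2q^2(2q)^j\delta\alpha+2Q\delta\alpha,\qquad
\|D\xi\|\le54Q^4q^62^j\delta\alpha+2Q\delta\alpha .
\]
This proves \eqref{blk1} if $C_q$ is large enough.

\emph{Step 4: the increases.} Consider a step $\beta>0$ from a point where $D^{1/2}F=\tilde v$. By \eqref{rec}, it changes $\|F\|^2$ by at most
\[
-2\beta(1-\delta)\|\tilde v\|^2+\beta^2\big(\|D^{1/2}\tilde v\|+\delta\|\tilde v\|\big)^2 .
\]
For $\beta=1$ this is nonpositive, since $\delta\le1/5$. For $\beta\le B$ we use $\|D^{1/2}\tilde v\|^2\le\|\tilde v\|^2/(2B)+\|\Pi\tilde v\|^2$ and find that the change is at most
\[
2\beta^2\big(\|\Pi\tilde v\|^2+\delta^2\|\tilde v\|^2\big).
\]
Take $\beta=\beta^{(i)}$ and $\tilde v=v'_{i-1}$. By \eqref{vprime} and \eqref{presuf},
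\[
\|\Pi\tilde v\|\le Q\|\Pi v\|+\|D\xi_{i-1}\|+\delta\|v_{i-1}\| .
\]
By \eqref{ind} and \eqref{bW}, this step increases $\|F\|^2$ by at most $C4^j(\|\Pi v\|+\delta\alpha)^2W_i^2$, where $C$ depends only on $q$. Summing over $i$ and using \eqref{W} gives \eqref{blk2}, again for $C_q$ large enough.
\end{proof}

\subsection{The method}
Algorithm 5.1 chains blocks of slowly increasing size. The three limits on the size correspond to the three terms of $\Psi$. The steplengths do not depend on $F$, and each step costs one evaluation of $F$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 5.1: Residual method with capped blocks}\\[4pt]
Given $x_0$, $\kappa$, $\delta$, $H$, $V$, $\eps$, and $q$ satisfying \eqref{q}.\\[2pt]
Replace $\delta$ by $\max\{\delta,1/\kappa\}$ and set $\tau_0=1$.\\[2pt]
For $s=1,2,\dots$ do\\[2pt]
\hspace*{15pt}1. Set $A_s=\kappa^{-\eps}\min\{\tau_{s-1},\ H\sqrt{\tau_{s-1}}/\delta,\ V/\delta^2\}$.\\[2pt]
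\hspace*{15pt}2. Let $j_s\ge0$ be the largest integer such that $B_s=q^{j_s}\le\max\{1,A_s\}$.\\[2pt]
\hspace*{15pt}3. Apply \eqref{iter} with the steplengths of $M_{j_s}$.\\[2pt]
\hspace*{15pt}4. Set $\tau_s=\tau_{s-1}+B_s$. If $\tau_s\ge8\kappa$, stop.
}}
\end{center}

\begin{theorem}\label{thm:upper}
For every $0<\eps\le1$ there is $\kappa_\eps$ with the following property. Let $\kappa\ge\kappa_\eps$, $0\le\delta\le\kappa^{-\eps}$, $2\le H\le\infty$ and $1\le V\le\infty$. For every $F\in\cF(\kappa,\delta)$ and every $x_0$ with $F_0\ne0$, Algorithm 5.1 generates an $(H,V)$-admissible sequence with
\[
\|F_N\|\le\|F_0\|/2,\qquad N\le\kappa^\eps\,\Psi(\kappa,\delta,H,V).
\]
\end{theorem}
\begin{proof}
By homogeneity we may assume $\|F_0\|=1$. The replacement of $\delta$ preserves $\delta\le\kappa^{-\eps}$ and increases $\Psi$ by at most a factor $3$. Let
\[
\Gamma=C_q\kappa^{\eps/4},\qquad\ell=2+2\log(16\kappa).
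\]
For $\kappa$ large enough we have
\begin{equation}\label{large}
\delta\Gamma\ell\le1/12,\qquad121\,\Gamma^3\ell^3\le\kappa^\eps,\qquad e^{-(\kappa^\eps-1)/3}\le\kappa^{-2}.
\end{equation}
The sizes $B_s$ are nondecreasing, and $B_s\le\tau_{s-1}<8\kappa$. Also $B_s\le\kappa$, since $\kappa^\eps\ge8$. By \eqref{q}, $8^{j_s}\le\kappa^{\eps/4}$, so Lemma~\ref{lem:block} applies to every block. Comparison with integrals gives
\begin{equation}\label{logs}
\sum_{r\le s}\frac{B_r}{\tau_{r-1}}\le2\log\tau_s\le\ell,\qquad
\sum_{r\le s}\frac{B_r}{\tau_s-\tau_{r-1}}\le1+\log\tau_s\le\ell .
\end{equation}

\emph{The ends of the blocks.} Let $\Phi_s$ be the residual after block $s$, with $\Phi_0=F_0$, and let $\alpha_s=\|D^{1/2}\Phi_s\|$. Let $R_{r,s}=\prod_{r<i\le s}p_{j_i}$. By Lemma~\ref{lem:pj},
\[
|R_{r,s}(\lambda)|\le\big(1+\lambda(\tau_s-\tau_r)\big)^{-1}\quad\text{on }[0,1],
\]
and hence $\|\sqrt\lambda\,R_{0,s}\|_\infty\le\tau_s^{-1/2}$. Let $\xi^{(r)}$ be the vector of \eqref{blk1} for block $r$. Then
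\[
\Phi_s=R_{0,s}(D)F_0-\Delta_s,\qquad\Delta_s=D^{1/2}\sum_{r=1}^sR_{r,s}(D)\xi^{(r)} .
\]
The two bounds in \eqref{blk1} give
\begin{align}
\|R_{r,s}(D)\xi^{(r)}\|&\le\delta\Gamma\alpha_{r-1}B_r,\label{two1}\\
\|DR_{r,s}(D)\xi^{(r)}\|&\le\delta\Gamma\alpha_{r-1}\min\Big\{1,\frac{B_r}{\tau_s-\tau_r}\Big\}
\le\frac{2\delta\Gamma\alpha_{r-1}B_r}{\tau_s-\tau_{r-1}} .\label{two2}
\end{align}
We prove by induction that $\alpha_s\le2\tau_s^{-1/2}$, starting from $\alpha_0\le1$. For $0<a<\tau$,
\[
\frac1{\sqrt a\,(\tau-a)}\le\frac1{\sqrt\tau}\Big(\frac1a+\frac1{\tau-a}\Big).
\]
So the induction hypothesis, \eqref{two2} and \eqref{logs} yield
\begin{equation}\label{DD}
\|D^{1/2}\Delta_s\|\le8\delta\Gamma\ell\,\tau_s^{-1/2}.
\end{equation}
By \eqref{large} this is at most $\tau_s^{-1/2}$, which completes the induction.

Next we use $\|D^{1/2}\xi\|^2\le\|\xi\|\,\|D\xi\|$ with \eqref{two1} and \eqref{two2}, and then the Cauchy--Schwarz inequality with \eqref{logs}. This gives
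\[
\|\Delta_s\|\le2\sqrt2\,\delta\Gamma\sum_{r\le s}\frac{B_r}{\sqrt{\tau_{r-1}(\tau_s-\tau_{r-1})}}\le3\delta\Gamma\ell\le\frac14 .
\]
Hence $\|\Phi_s\|\le5/4$ for all $s$. At termination $\tau_s\ge8\kappa$, and the eigenvalues of $D$ are at least $1/\kappa$. Therefore $\|\Phi_s\|\le1/8+1/4<1/2$.

\emph{Admissibility.} Let $U_s$ be the sum of the increases of $\|F\|^2$ in block $s$. If $B_s=1$, then $U_s=0$. Otherwise $B_s\le A_s\le\kappa^{-\eps}\tau_{s-1}$. For $1/(2B_s)<\lambda\le1$, Lemma~\ref{lem:pj} and \eqref{large} then give
\[
|R_{0,s-1}(\lambda)|\le\prod_{r<s}\Big(1+\frac{B_r}{2B_s}\Big)^{-1}\le\exp\Big(-\frac{\tau_{s-1}-1}{3B_s}\Big)\le\kappa^{-2}\le\delta\tau_{s-1}^{-1/2}.
\]
Together with \eqref{DD}, this shows that
\[
\|\Pi D^{1/2}\Phi_{s-1}\|+\delta\alpha_{s-1}\le11\,\Gamma\ell\delta\,\tau_{s-1}^{-1/2},
\]
where $\Pi$ is the projector for block $s$. By \eqref{blk2} and \eqref{large},
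\[
U_s\le\frac{\kappa^\eps\delta^2B_s^2}{\ell\,\tau_{s-1}} .
\]
The limit $B_s\le\kappa^{-\eps}H\sqrt{\tau_{s-1}}/\delta$ gives $U_s\le H^2/2$. So $\|F_k\|^2\le25/16+H^2/2\le H^2$ throughout. The limit $B_s\le\kappa^{-\eps}V/\delta^2$ gives $U_s\le VB_s/(\ell\tau_{s-1})$, so $\sum_sU_s\le V$ by \eqref{logs}.

\emph{The number of steps.} By \eqref{q}, block $s$ has fewer than $2b^{j_s}\le2\kappa^{\eps/4}\sqrt{B_s}$ steps. Since $B_s\ge A_s/q$, we have, with $\tau=\tau_{s-1}<8\kappa$,
\[
\sqrt{B_s}\le\frac{\sqrt q\,B_s}{\sqrt{A_s}}\le\sqrt{q\kappa^\eps}\;\frac{B_s}{\tau}\Big(\sqrt\tau+\sqrt{\frac\delta H}\,\tau^{3/4}+\frac{\delta\tau}{\sqrt V}\Big).
\]
We sum over $s$, using \eqref{logs} and $V\ge1$. The result is $N\le C\sqrt q\,\ell\,\kappa^{3\eps/4}\Psi$ with an absolute constant $C$. This is at most $\kappa^\eps\Psi$ for $\kappa$ large enough.
\end{proof}

Combining the two theorems determines $\cN$ up to a factor $O(\kappa^\eps)$.

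\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:upper},
\[
\Psi(\kappa,\delta,H,V)/43000\ \le\ \cN(\kappa,\delta,H,V)\ \le\ \kappa^\eps\,\Psi(\kappa,\delta,H,V).
\]
\end{corollary}

Table~\ref{tab} shows three special cases. As $\eps$ tends to zero, the exponents on the same class of systems tend to $1/2$, $3/4$ and $1$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Restriction on the residual & Parameters & Lower bound & Upper bound\\
\midrule
None & $H=V=\infty$ & $\Omega(\kappa^{1/2})$ & $O(\kappa^{1/2+\eps})$\\
Fixed level set & $2\le H<\infty$, $V=\infty$ & $\Omega(\kappa^{3/4-\eps/2})$ & $O(\kappa^{3/4+\eps/2})$\\
Bounded total increase & $H\ge2$, $1\le V<\infty$ & $\Omega(\kappa^{1-\eps})$ & $O(\kappa)$\\
\bottomrule
\end{tabular}
\caption{Iterations needed to halve the residual for $\delta=\kappa^{-\eps}$, with $\eps\le1/2$, $H$ and $V$ fixed and $\kappa\to\infty$.}\label{tab}
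\end{table}

\begin{remark}
Restarting Algorithm 5.1 $i$ times in succession reduces the residual by $2^{-i}$, and the whole sequence is $(H,4V/3)$-admissible.

By Lemma~\ref{lem:ls}(iii), the iterates up to the first halving satisfy \eqref{and} for suitable tolerances with sum at most $2V$. We do not claim that they pass the test of {\sc Srand} for a tolerance sequence prescribed in advance, or a max-type test with a fixed memory. The sharpness in Corollary~\ref{cor:sharp} refers to the conditions \eqref{adm}, which those tests imply.
\end{remark}

\section{Conclusions}
The worst-case gain from steplength selection in a residual method is limited by its linesearch. On gradient systems of fixed relative nonlinearity and unrestricted dimension, keeping the residual in a fixed level set costs $\Omega(\kappa^{3/4})$ iterations for every rule. Approximate norm descent with a fixed total tolerance costs $\Omega(\kappa)$. For $\delta\le\kappa^{-\eps}$, $H\ge2$ and $V\ge1$, the full trade-off is given by \eqref{Psi} up to a factor $O(\kappa^\eps)$. It is attained by mixing short and long steps, in agreement with the guideline of \cite{MMPS}.

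A better worst-case order therefore requires a weaker safeguard, or directions other than the residual, such as the secant steps in \cite{BM}. We have not determined the exact exponent for a fixed level set when $\delta$ is a constant, or for a max-type linesearch with a fixed memory. In both cases Theorem~\ref{thm:lower} shows that it is at least $3/4$ for fixed $\delta>0$.

\end{document}
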